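# What a Faster Head Is Worth: A Tight Separation Between Uniform and Non-Uniform Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng, Bhatt and Ganesh (2026) view training with a faster final layer as Stackelberg optimization and argue that it can outperform a single learning rate. They prove upper bounds, which leave open whether any advantage survives once the single rate is scheduled optimally. We answer this for a neuron with a ridge-regularized head, learning a Gaussian single-index target of information exponent two in dimension $d$. The best uniform schedule needs $d^{5/4}$ samples, up to an arbitrarily small error in the exponent. The lower bound covers non-monotone schedules and every fixed head-to-body ratio of at least one. Raising the head's rate above the body's on only polylogarithmically many steps reduces the cost to $\widetilde O(d)$, which is optimal. Non-uniform rates are therefore worth a factor $d^{1/4}$ on this problem. The polynomially decaying schedule of Zeng et al. does not realize this gain: it needs nearly $d^{5/2}$ samples or more.

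## 1 Introduction

A network with a linear final layer has two natural learning rates, $\alpha_k$ for the body and $\beta_k$ for the head. Zeng et al. (2026) show that SGD with suitable rates $\alpha_k\le\beta_k$ optimizes the reduced objective $\Phi(M)=\min_w f(M,w)$. They also give numerical evidence that a faster head helps the body leave flat regions early in training.

Turning that evidence into a theorem requires a lower bound against every uniform schedule. A schedule may warm up, decay, restart, or take isolated large steps, and such choices turn out to matter. We study the question on a standard model of escape from a flat region, where the cost of learning can be measured by its dependence on the input dimension.

**Main Contributions**

- We prove that uniform schedules need $d^{5/4-\varepsilon}$ samples. For a suitable radius of the body's constraint set, this holds for every data-independent sequence of step sizes, however large or irregular (Theorem 3.2 and Corollary 3.5).
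- We construct a uniform schedule that succeeds with $d^{5/4+\varepsilon}$ samples, so the exponent is tight (Theorem 3.3).
- We construct a schedule with $\alpha_k\le\beta_k$ that succeeds with $\widetilde O(d)$ samples from any initial head. No schedule improves on this by more than logarithmic factors (Theorem 3.3 and Proposition 3.4).

### 1.1 Related Work

**Layer-Wise Learning Rates.** Marion and Berthier (2023) prove convergence of shallow networks with a fast head. Pang et al. (2026) optimize layer-wise rates over the first two steps in linear networks. The closest sample-complexity result is by Tsiolis et al. (2025), where a large head rate helps because the body uses a temporary head updated on the same sample. We analyze ordinary simultaneous SGD with a persistent head.

**Single-Index Models.** For information exponent two and a fixed head of the correct sign, Ben Arous et al. (2021) show that online SGD needs $\widetilde\Theta(d)$ samples. Barzilai and Shamir (2026) extend near-linear lower bounds beyond small steps and spherical updates. Bietti et al. (2022) study joint training by gradient flow, and Pillaud-Vivien and Schertzer (2025) show that the joint population flow takes time of order $d$ at this exponent. We know of no earlier superlinear lower bound for this problem that holds over arbitrary uniform schedules.

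**Two-Time-Scale Stochastic Approximation.** Rates in the iteration count have been sharpened by Huang et al. (2024) and Chandak (2025), with lower bounds by Han et al. (2024) and Sarkar and Aggarwal (2026). These results do not describe escape from a flat region. Our change of variables is a perturbed test function in the sense of Kushner (1984). Our schedules resemble warm restarts (Loshchilov and Hutter, 2017) and the reinitialization of later layers (Zhou et al., 2022).

## 2 Formulation

### 2.1 Data and Network

Let $x\sim\mathcal N(0,I_d)$ and let $M^\star$ be an unknown unit vector. The label $y\in[-1,1]$ depends on $x$ only through $\langle M^\star,x\rangle$, by a conditional law that does not depend on $d$. For a Lipschitz activation $\phi:\mathbb R\to[-1,1]$ and $\lambda>0$, the sample loss is

$$\ell(M,w)=\tfrac12\big(y-w\phi(z)\big)^2+\tfrac\lambda2w^2,\qquad z=\langle M,x\rangle/\|M\|.$$

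The body lies in the centered ball $\mathcal M$ of radius $B\ge1$, and the head lies in $\mathcal W=[-R,R]$ with $R\ge1/\lambda$. The normalization may be smoothed near $M=0$, which the iterates never visit.

Write $m=\langle M,M^\star\rangle/\|M\|$, $F(m)=\mathbb E[y\phi(z)]$ and $H=\lambda+\mathbb E\phi(z)^2$. The Hermite expansion shows that $F$ is analytic on $(-1,1)$. The best response and the Stackelberg objective are

$$w^\star(M)=F(m)/H,\qquad \Phi(M)=\tfrac12\mathbb Ey^2-F(m)^2/(2H).$$

This is the regression problem of Zeng et al. with one normalized neuron. The head problem is strongly convex and $\Phi$ is smooth near the equator. Because the inputs are Gaussian, their per-sample Lipschitz conditions hold in mean square rather than surely.

### 2.2 Learning-Rate Schedules

We use their update, with a fresh sample at each step:

$$M_{k+1}=\operatorname{proj}_{\mathcal M}\big(M_k-\alpha_k\nabla_M\ell(M_k,w_k)\big),\qquad w_{k+1}=\operatorname{proj}_{\mathcal W}\big(w_k-\beta_k\nabla_w\ell(M_k,w_k)\big).\tag{1}$$

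The initial body is uniform on the sphere of radius $B$, and $w_0\in\mathcal W$ is any fixed value. Since $\nabla_M\ell\perp M$, the body stays on that sphere.

A *schedule* is any sequence of nonnegative pairs $(\alpha_k,\beta_k)$ chosen independently of the samples and of $M_0$. It may depend on $d$ and on the model. It is *$r$-tied* if $\beta_k=r\alpha_k$ for all $k$, and *uniform* if it is $1$-tied.

The direction $M_k/B$ follows (1) on the unit ball with body rate $\alpha_k/B^2$. A uniform schedule at radius $B$ is thus a $B^2$-tied schedule at radius one. We set $B=1$ except in Corollary 3.5.

## 3 A Faster Head Gains a Factor $d^{1/4}$

**Assumption 3.1.** We have $F(0)=F'(0)=0<F''(0)$. The target overlap $\eta\in(0,1)$ satisfies $F'(m)/m>0$ for $0<|m|\le\eta$.

The first condition describes a centered problem of information exponent two. The second then holds for small $\eta$. For example, take $\phi(z)=\frac12(\cos z-e^{-1/2})$ and $y=\phi(\langle M^\star,x\rangle)$. Then $F(m)=(\cosh m-1)/(4e)$, and every $\eta<1$ is allowed.

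The assumption is in force throughout. We measure the cost of learning by $T=\min\{k:|m_k|\ge\eta\}$.

**Theorem 3.2 (Lower Bound for Tied Rates).** For every $\varepsilon\in(0,1/4)$ there is $a>0$, depending only on $\varepsilon$ and the model, with the following property. For each $r\ge1$ and all large $d$, every $r$-tied schedule with $\min\{\sup_k\alpha_k,\,1/r\}\le a$ satisfies

$$\mathbb P(T\le d^{5/4-\varepsilon})\le1/d.$$

For $r=1$, the only restriction is that steps stay below a dimension-free constant. For $r\ge1/a$ there is no restriction.

**Theorem 3.3 (Upper Bounds).** Fix $r\ge1$ and $a,\varepsilon>0$. For all large $d$ there are schedules with $\sup_k\beta_k\le a$ of each of the following kinds.

1. An $r$-tied schedule with $\mathbb P(T\le d^{5/4+\varepsilon})\ge1-1/d$.
2. A schedule with $\beta_k\ge r\alpha_k$ for all $k$, and equality on all but $(\log d)^{12}$ steps, for which $\mathbb P(T\le d(\log d)^{24})\ge1-1/d$.

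We have not optimized the logarithms. The next result shows that the second schedule is nearly optimal. It also evaluates the schedule of Zeng et al. (2026, Theorem 3.6).

**Proposition 3.4.** For large $d$, every schedule has $\mathbb P(T\le d)\le1/d$. For any fixed $\varepsilon\in(0,1)$ and large $d$, the schedules

$$\alpha_k=\alpha_0(k+1)^{-3/5},\qquad\beta_k=\beta_0(k+1)^{-2/5},\qquad 0<\alpha_0\le\beta_0\le1,$$

have $\mathbb P(T\le d^{5/2-\varepsilon})\le1/d$.

Taking $r=B^2\ge1/a$ in the two theorems gives the separation.

**Corollary 3.5.** For every $\varepsilon\in(0,1/4)$ there is a radius $B$, independent of $d$, such that each of the following holds with probability at least $1-1/d$ for large $d$.

| Schedule | Recovery time |
|---|---|
| Any uniform schedule | $T>d^{5/4-\varepsilon}$ |
| A suitable uniform schedule | $T\le d^{5/4+\varepsilon}$ |
| Any schedule | $T>d$ |
| A suitable schedule with $\alpha_k\le\beta_k$ | $T\le d(\log d)^{24}$ |

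## 4 What Creates the Gap

This section is informal, and the proofs do not rely on it. Under a uniform rate, a corrected log-overlap $Z=\log|m|+O(1)$ evolves, up to constants, as

$$\Delta Z\approx\alpha m^2+\alpha\xi-\alpha^2d\,w^2,$$

where $\xi$ is the centered noise of the head gradient. The first term is descent on $\Phi$. The last is the alignment lost to noise in the body gradient.

**Factor I: Head Noise Moves the Body Across the Plateau.** At initialization $m^2\approx1/d$, so descent is slow. However, a large step followed by a long run of tiny steps changes $Z$ by a centered amount of order one. Since $Z$ only has to travel a distance of order $\log d$, polylogarithmically many such spikes suffice.

**Factor II: Tied Spikes Stop Working at Overlap $d^{-1/4}$.** Between spikes the head settles at $w^\star\asymp m^2$. A spike shared with the body then costs about $dm^4$, which is too much once $|m|\gg d^{-1/4}$. Further progress must come from descent. The head has variance of order $\alpha$, so descent requires $\alpha^3d\lesssim\alpha m^2$. At $|m|=d^{-1/4}$ this gives $\alpha\lesssim d^{-3/4}$, hence $1/(\alpha m^2)\gtrsim d^{5/4}$ steps. A spike applied only to the head avoids this cost.

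## 5 Concluding Remarks & Future Directions

A faster head can beat every uniform schedule by a polynomial factor, and on this model the exponent of that factor is $1/4$. The gain requires a ratio that varies in time.

Our results concern one neuron and schedules fixed independently of the data. We leave open interacting neurons and adaptive optimizers. We also leave open whether a single radius works for all $\varepsilon$ in Corollary 3.5.

# Supplementary Material

## A Notation and Intermediate Results

Positive constants $c,C$ depend on the model and on the moment orders $p,q$ where these appear. They may depend on $r,a,\varepsilon$ in the proof of Theorem 3.3 and its propositions, but nowhere else on $r$ or $a$. The threshold for "large $d$" may depend on all fixed parameters, but not on the schedule. In lower bounds we condition on the schedule and treat it as deterministic. We write $\mathcal F_k$ for the history before step $k$.

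For a single step, a subscript $+$ denotes the next value, $\Delta$ an increment, and $\|\cdot\|_p$ a conditional $L^p$ norm. Set

$$e=y-w\phi(z),\quad t=\alpha we\phi'(z),\quad x^\perp=x-zM,\quad \zeta=\langle x^\perp,M^\star\rangle,\quad S=\|x^\perp\|^2.$$

Then (1) gives

$$m_+=\frac{m+t\zeta}{\sqrt{1+t^2S}}=m(1-\kappa+\omega),\qquad w_+=\operatorname{proj}_{\mathcal W}(w+\beta g),\tag{2}$$

where $\kappa=1-(1+t^2S)^{-1/2}$, $\omega=(1-\kappa)t\zeta/m$ and $g=e\phi(z)-\lambda w$. Statements involving $\omega$ assume $m\neq0$. Put

$$X=\omega-\kappa,\qquad\xi=g-\mathbb Eg,\qquad \nu=\min\{1,\alpha^2dw^2\},\qquad u=\sqrt d\,|m|.$$

The function $D(m)=(1-m^2)F'(m)/m$ is analytic and positive on $[-\eta,\eta]$, and $F(m)\asymp m^2$ there. Let $D_0=D(0)$ and $b=D_0/H$. Fix $\chi\in C^2[-1,1]$ with

$$1+m\chi'(m)=D_0/D(m)\qquad(|m|\le\eta).\tag{3}$$

A step is *regular* if $\beta\le\bar\beta:=1/(2+2\lambda)$. On a regular step $|w+\beta g|\le(1-\lambda\beta)R+\beta\le R$, so the head projection is inactive.

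**Lemma A.1.** If $|m|\le\eta$, then:

1. $\mathbb E\kappa\ge c\nu$, $\|\kappa\|_p\le C\nu$ and $\|\omega\|_p\le C\sqrt\nu/u$.
2. If $\nu<1$, then $|\mathbb E\omega-\alpha wD(m)|\le C\nu/u$.
3. $|g|\le C$, $\mathbb Eg=F(m)-Hw$, $\mathbb E\xi^2\ge c$ and $\mathbb E(e\phi'(z))^2\ge c$.

**Lemma A.2.** Let $q\ge2$ be even and $|\rho|\le qb+1$, and suppose $|\rho\Delta w|\le\theta$ surely. If $|m|+1/u$ is below a constant depending on $q$, then

$$\mathbb E\big[(m_+/m)^qe^{q\Delta\chi+\rho\Delta w}\big]\le1-c\nu+\rho\,\mathbb E\Delta w+C\theta^2+\min\{qD_0\alpha w+C\alpha^2,\ C/d\}.$$

Call a step a *jump* if $|X|>1/2$. Define $\Lambda=\Delta\chi$ on a jump and $\Lambda=\log(1+X)+\Delta\chi$ otherwise. Off jumps, $\Lambda$ is the increment of $\log|m|+\chi(m)$.

**Lemma A.3.** Suppose $|m|\le\eta$, $\nu<1$ and $u\ge u_0>0$. With constants also depending on $u_0$,

$$|\Lambda|\le C,\qquad|\mathbb E\Lambda-D_0\alpha w|\le C\nu,\qquad\mathbb E\Lambda^2\le C\nu,\qquad\mathbb P(\text{jump})\le C\nu^p.$$

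**Lemma A.4.** Let $U>2$, $\mu_0\ge Ud^{-1/2}$ and $I=[\mu_0,U\mu_0)$. Let $V_k=m_k^qe^{q\chi(m_k)+\rho_kw_k}$, with $q$ even and deterministic $|\rho_k|\le qb+1$. Suppose that $\mathbb E[V_{k+1}\mid\mathcal F_k]\le e^{A_k}V_k$ whenever $|m_k|\in I$, where $A_k$ is $\mathcal F_k$-measurable. Write $\mathcal S_{j,l}=\{|m_k|\in I\text{ for }j\le k<l\}$, and suppose

$$\mathbb E\Big[\mathbf 1_{\mathcal S_{j,l}}\exp\sum_{j\le k<l}A_k\Big]\le C\qquad(0\le j<l\le N).\tag{4}$$

Then $\mathbb P(|m_0|<\mu_0,\ \max_{k\le N}|m_k|\ge U\mu_0)\le CN^2U^{-q/2}$.

Under uniform initialization $\mathbb P(|m_0|\ge\mu_0)\le CU^{-q}$, so the condition on $m_0$ can then be dropped.

We use two more facts. First, suppose steps $i,\dots,k-1$ are regular, and let $\Pi_{l,k}=\prod_{l\le j<k}(1-H\beta_j)$. Unrolling (2) gives

$$w_k=\Pi_{i,k}w_i+\sum_{i\le l<k}\beta_l\Pi_{l+1,k}F(m_l)+n_{i,k},\qquad n_{i,k}=\sum_{i\le l<k}\beta_l\Pi_{l+1,k}\xi_l.\tag{5}$$

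The weights $\beta_l\Pi_{l+1,k}$ sum to $(1-\Pi_{i,k})/H$. Let $s_{i,k}^2$ be the sum of their squares, which is at most $\beta/H$ for a constant rate $\beta$. Azuma's inequality gives

$$\mathbb P(|n_{i,k}|>h\,s_{i,k}\mid\mathcal F_i)\le2e^{-ch^2}.\tag{6}$$

Second, if $\mathbb EY=0$ and $\|Y\|_4\le C\|Y\|_2$, then

$$\mathbb P(Y\ge c\|Y\|_2)\ge c.\tag{7}$$

Indeed, Hölder's inequality gives $\mathbb E\max(Y,0)=\frac12\mathbb E|Y|\ge c\|Y\|_2$, and Paley–Zygmund applies to $\max(Y,0)$.

## B Proof of Theorems

### B.1 Proof of Theorem 3.2

Set

$$U=d^{\varepsilon/8},\quad\mu_0=Ud^{-1/4},\quad\mu_1=U\mu_0,\quad I=[\mu_0,\mu_1),\quad N=\lfloor d^{5/4}U^{-8}\rfloor.$$

Fix an even $q$ with $U^{q/2}\ge d^4$, and take $\rho_k=qb/r$. Define the *charge* of step $k$ by

$$\pi_k=\begin{cases}\alpha_k\mu_1^2+\alpha_k^2&\text{if the step is regular,}\\ 1/r&\text{otherwise.}\end{cases}$$

On a regular step $\alpha_k\le1/r$, so the hypothesis gives $\alpha_k\le a$. On an irregular step $\alpha_k>\bar\beta/r$, so it gives $1/r\le a/\bar\beta$. In both cases $\pi_k\le a/\bar\beta$.

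We apply Lemma A.2. On a regular step, $\rho\,\mathbb E\Delta w+qD_0\alpha w=qb\alpha F(m)$ and $\theta\le C\alpha$. On an irregular step, $\theta\le C/r$ and we use the second entry of the minimum. Hence in Lemma A.4 we may take

$$A_k=C_1\pi_k-c_1\nu_k,$$

with $C_1,c_1$ independent of $r$ and $a$. It remains to prove (4).

Define a deterministic proxy for the variance of the head by $v_0=1$ and

$$v_{k+1}=\begin{cases}(1-H\beta_k)^2v_k+\beta_k^2&\text{if step $k$ is regular,}\\1&\text{otherwise.}\end{cases}$$

By induction $0<v_k\le\max(1,1/H)$. Call a step *cold* if it is regular, $\alpha_k<\mu_1^2$ and $\alpha_kdv_k<U\mu_1^2$. Call every other step *hot*. The following propositions are proved in Appendix C.

**Proposition B.1 (Cold Steps Contribute Little).** For large $d$, the cold steps before time $N$ have total charge at most $1$.

**Proposition B.2 (A Schedule Cannot Time a Small Head).** There are $c_2,p_0>0$, depending only on the model, with the following property. Fix $\vartheta>0$, take $a$ small enough in terms of $\vartheta$ and the model, and let $d$ be large. If $\sum_{i\le l<k}\pi_l\ge\vartheta$, then with probability at least $p_0$ given $\mathcal F_i$, one of the following occurs:

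1. $w_k^2\ge c_2(\mu_0^4+v_k)$.
2. $|m_l|\notin I$ for some $l\in[i,k)$.
3. $\nu_l=1$ for some $l\in[i,k)$.

Every hot step satisfies $\alpha_k^2d(\mu_0^4+v_k)\ge U\pi_k/2$. For irregular steps, and for regular steps with $\alpha_k\ge\mu_1^2$, this follows from $d\mu_0^4=U^4$. For the remaining hot steps it follows from $\alpha_kdv_k\ge U\mu_1^2$. So at a hot step, alternative 1 implies, for large $d$,

$$\nu_k\ge\min\{1,c_2U\pi_k/2\}\ge\bar\beta\pi_k/a.\tag{8}$$

Choose $\vartheta>0$ so that

$$e^{3C_1\vartheta}\big(1-\tfrac{p_0}2(1-e^{-c_1})\big)\le1.\tag{9}$$

Then choose $a\le p_0\vartheta\bar\beta/4$ small enough for Proposition B.2. In particular $\pi_k\le\vartheta/2$.

Split $[j,l)$ into consecutive blocks, closing a block as soon as its hot charge reaches $2\vartheta$. Each block, including a possible incomplete last one, has hot charge at most $3\vartheta$.

Consider a complete block starting at $i$. Call a hot step *late* if the hot charge preceding it in the block is at least $\vartheta$. The late steps have total charge $Q\ge\vartheta/2$. Let $\Sigma\le Q$ be the charge of those late steps $k$ for which one of the three alternatives occurs. Then $\mathbb E[\Sigma\mid\mathcal F_i]\ge p_0Q$, so

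$$\mathbb P(\Sigma\ge p_0Q/2\mid\mathcal F_i)\ge p_0/2.$$

On this event, either $|m|$ leaves $I$ within the block or $\sum_{\rm block}\nu_k\ge1$. The latter follows from alternative 3 if it occurs, and otherwise from (8) and the choice of $a$. By (9),

$$\mathbb E\Big[\mathbf 1_{\{|m_k|\in I\text{ on the block}\}}\exp\Big(C_1\sum_{\text{hot in block}}\pi_k-c_1\sum_{\rm block}\nu_k\Big)\Bigm|\mathcal F_i\Big]\le1.$$

Iterate this over the complete blocks. The incomplete block and the cold steps contribute at most $e^{3C_1\vartheta+C_1}$. This proves (4), and Lemma A.4 gives

$$\mathbb P\Big(\max_{k\le N}|m_k|\ge\mu_1\Big)\le CN^2d^{-4}\le1/d.$$

Since $\mu_1<\eta$ for large $d$, the theorem follows. ∎

### B.2 Proof of Theorem 3.3

Set

$$L=\log d,\qquad\beta_\star=\min(a,\bar\beta),\qquad\alpha_\circ=1/(dL^{10}),\qquad K=\lceil L^4\rceil.$$

A *cooling period* consists of $\lceil L^2/\alpha_\circ\rceil$ tied steps with $\alpha=\alpha_\circ$. A *spike* is one step with $\beta=\beta_\star$. Its body rate and the target overlap $\mu$ depend on the part being proved:

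| | Body rate at a spike | $\mu$ |
|---|---|---|
| Part 1 | $\beta_\star/r$ | $d^{-1/4}L^{-4}$ |
| Part 2 | $\alpha_\circ$ | $L^{-4}$ |

A *cycle* is a spike followed by a cooling period. Put $\bar w=L(\mu^2+\sqrt{\alpha_\circ})$.

**Proposition B.3 (Reset).** There are three fixed tied steps with $\beta\le\beta_\star$ such that, from any state and with probability at least $c$, either $|m|$ reaches $\eta$ or the steps end with $|m|\asymp d^{-1/2}$.

**Proposition B.4 (Random Walk).** Start from $|m|\asymp d^{-1/2}$ and any head. Run one cooling period and then $J'$ cycles, where $J'$ is independent and uniform on $\{1,\dots,K\}$. With probability at least $cL^{-5}$, the final state has $|m|\asymp\mu$ and $|w|\le\bar w$.

**Proposition B.5 (Descent).** Each of the following holds with probability $1-o(1)$, uniformly over the stated starting points.

1. If $|m|\ge\mu'\ge d^{-1/4}$, then $|m|$ reaches $\eta$ within $\lceil dL^5/\mu'^2\rceil$ tied steps with $\alpha=1/(dL)$.
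2. Let $U=d^\delta$ with $0<\delta\le1/100$. If $|m|\asymp d^{-1/4}L^{-4}$ and $|w|\le d^{-1/2}$, then $\lceil d^{5/4}U^3\rceil$ tied steps with $\alpha=d^{-3/4}/U$ end with $|m|\ge d^{-1/8}/U$.

A *round* consists of the reset, the random walk, and descent.

For part 1, descent uses item 2 with $\delta=\min(\varepsilon/4,1/100)$, followed by item 1 with $\mu'=d^{-1/8}/U$. A round has length $O(d^{5/4}U^3)$.

For part 2, descent uses item 1 with $\mu'=L^{-5}$. A round has length $O(dL^{16})$ and contains at most $K$ untied steps.

From any state, a round reaches $|m|\ge\eta$ with probability at least $cL^{-5}$. Run $\lceil L^7\rceil$ rounds with independent choices of $J'$. They all fail with probability at most $e^{-cL^2}\le1/d$, and the totals satisfy the stated bounds. By averaging, some deterministic choice of the values $J'$ does as well. By rotational invariance, this choice need not depend on $M^\star$. ∎

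## C Proof of Propositions

### C.1 Proof of Proposition 3.4

Apply Lemma A.4 with $U=d^{\varepsilon/10}$, $\mu_0=Ud^{-1/2}$ and $q$ large. For the first claim, take any $\varepsilon\in(0,1)$ and $\rho_k=0$. Lemma A.2 gives $A_k=C/d$, so (4) holds with $N=d$.

For the second claim, take $\rho_k=qb\alpha_k/\beta_k$, which is decreasing and at most $qb$. On regular steps Lemma A.2 gives

$$A_k=C\big(\alpha_kU^4/d+\alpha_k^2+\rho_k-\rho_{k+1}\big).$$

There are boundedly many irregular steps, and on those we may take $A_k=C$. Thus $\sum_{k<N}A_k\le C(1+N^{2/5}U^4/d)\le C$ for $N\le d^{5/2-\varepsilon}$. ∎

### C.2 Proof of Proposition B.1

We first show that the precision $1/v_k$ grows by at most a constant per step. On a regular step, Cauchy–Schwarz gives

$$1=\big((1-H\beta_k)+H\beta_k\big)^2\le v_{k+1}(1/v_k+H^2).$$

Hence $1/v_{k+1}\le1/v_k+\max(1,H^2)$ on every step.

Let $\tau^2=rU\mu_1^2/d$, so that cold steps have $\beta_kv_k<\tau^2$. Consider a cold step with $\beta_k\ge\max(1,2\sqrt H)\tau$. It satisfies $v_k\le\tau\le\beta_k\le1$ and $v_k\le\beta_k/(4H)$. Therefore $v_{k+1}\ge v_k+\beta_k^2/2$, and

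$$\frac1{v_k}-\frac1{v_{k+1}}\ge\frac14\min\Big\{\frac{\beta_k^2}{v_k^2},\frac1{v_k}\Big\}\ge\frac{\beta_k}{4\tau}.$$

The precision starts at $1$ and stays positive, so the rates $\beta_k$ of these steps sum to at most $C\tau N$. The other cold steps each have $\beta_k\le C\tau$. It follows that

$$\sum_{\rm cold}\pi_k\le\frac{2\mu_1^2}r\sum_{\rm cold}\beta_k\le C\mu_1^3\sqrt{U/d}\,N\le CU^{-3/2}.\qquad∎$$

### C.3 Proof of Proposition B.2

Consider an interval $[i',k)$ of regular steps, and write $\Pi=\Pi_{i',k}$ and $s=s_{i',k}$. From the first time $|m|\notin I$ onward, replace the variables $\xi_l$ in $n_{i',k}$ by independent random signs. The modified sum has mean zero. Its second moment is at least $cs^2$ by Lemma A.1, and its fourth moment is at most $Cs^4$ by (6).

By (5) and (7), with probability at least $c$ given $\mathcal F_{i'}$, either alternative 2 occurs or

$$w_k\ge\Pi w_{i'}+c(1-\Pi)\mu_0^2+cs.\tag{10}$$

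Also $v_k=\Pi^2v_{i'}+s^2$.

*Case 1: all steps in $[i,k)$ are regular.* Take $i'=i$. If $\mu_1^2\sum\alpha_l\ge\vartheta/2$, then

$$\Pi\le\exp\big(-H\vartheta/(2\mu_1^2)\big)=o(\mu_0^2).$$

Otherwise $\sum\alpha_l^2\ge\vartheta/2$. Using $\beta_l\ge\alpha_l$ and $\alpha_l\le a$,

$$\frac{s^2}{\Pi^2}=\sum_l\beta_l^2\,\Pi_{i,l+1}^{-2}\ge2H\sum_l\alpha_l^2\sum_{i\le j\le l}\alpha_j\ge\frac Ha\Big(\sum_l\alpha_l^2\Big)^2\ge\frac{H\vartheta^2}{4a}.$$

In both cases $\Pi/(s+\mu_0^2)$ is as small as we wish for small $a$ and large $d$. Since $w_i$ and $v_i$ are bounded, (10) gives $w_k\ge c(\mu_0^2+s)$, while $v_k\le C(\mu_0^4+s^2)$. This is alternative 1.

*Case 2: the last irregular step in $[i,k)$ is $l$.* Condition on $\mathcal F_l$. We may assume $|m_l|\in I$. Fix a small constant $c_3$. If $|w_l|>c_3$, then $\alpha_l>\bar\beta/r$ gives $\nu_l=1$ for large $d$.

If $|w_l|\le c_3$, then $|\mathbb Eg_l|\le C(c_3+\mu_1^2)$. By (7), for small enough $c_3$ we have $g_l\ge c_4$ with probability at least $c$, where $c_4$ does not depend on $c_3$. Taking $c_3\le\bar\beta c_4/2$ gives $w_{l+1}\ge\min(R,\bar\beta c_4/2)$ on that event.

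Now apply (10) with $i'=l+1$. Since $v_k=\Pi^2+s^2$, it yields $w_k\ge c(\mu_0^2+\sqrt{v_k})$. ∎

### C.4 Proof of Proposition B.3

We may assume $|m|<\eta$ throughout. The first step uses $\beta=\beta_\star$. Applying (7) to $\xi$ or $-\xi$, according to the sign of $\mathbb Ew_+$, gives $|w_+|\ge c_5$ with probability at least $c$. The next two steps use a positive constant rate so small that $|w|\ge c_5/2$ persists.

On each of these two steps $t$ is bounded and $\mathbb Et^2\ge c$, so $\mathbb P(|t|\ge c)\ge c$. Also $\zeta\sim\mathcal N(0,1-m^2)$, and $S/d$ concentrates at $1$. Hence with probability at least $c$ we have simultaneously

$$|t|\asymp1,\qquad|\zeta|\asymp1,\qquad S\asymp d.$$

By (2), the first such step gives $|m|\le Cd^{-1/2}$. The second then has $|m+t\zeta|\asymp1$ and gives $|m|\asymp d^{-1/2}$. ∎

### C.5 Proof of Proposition B.4

Restart time at zero and consider a run with all $K$ cycles. Let

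$$Z=\log|m|+\chi(m)+bw/r.$$

Stop the run as soon as one of the following happens:

- $|m|$ leaves $[e^{-C_2}|m_0|,e^{C_2}\mu]$, where $C_2$ is chosen below.
- A jump occurs.
- A cooling period ends with $|w|>\bar w$.

By (5) and (6), the third cause has probability at most $CKe^{-cL^2}$.

Before stopping, each cooling period has $\sum\nu_k\le CL^2\alpha_\circ d=CL^{-8}$. A tied spike has $\nu\le d\bar w^2\le CL^{-8}$, and an untied spike has $\nu\le C\alpha_\circ^2d$. Thus $\sum\nu_k\le CL^{-4}$ over the run. By Lemma A.3, the second cause has probability $O(L^{-4})$.

Off jumps, $\Delta Z=\Lambda+(b\beta/r)(F(m)-Hw+\xi)$. Let $W_j$ be the sum of the terms $b\beta_\star\xi/r$ over the first $j$ spikes. Let $E_k$ be the sum of all remaining terms up to time $k$, frozen at stopping. By Lemma A.3, the increments of $E$ satisfy the following bounds.

| Step | Conditional mean | Conditional variance |
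|---|---|---|
| Cooling | $O(\alpha_\circ\mu^2+\nu)$ | $O(\alpha_\circ^2+\nu)$ |
| Spike | $O(\bar w+\nu)$ | $O(\nu)$ |

The absolute means sum to $O(L^{-2})$ and the variances sum to $O(L^{-4})$. Doob's inequality gives $\mathbb P(\sup_k|E_k|>1)=O(L^{-4})$.

After stopping, or after $K$ spikes, continue $W$ with independent random signs. It is a martingale with bounded increments and conditional variances at least $c$. Let $h=\log(\mu/|m_0|)\in(0,L)$, and let $J$ be the exit time of $W$ from $(-1,h)$. Optional stopping for $W$ and $W^2$ gives

$$\mathbb P(W_J\ge h)\ge c/L,\qquad\mathbb EJ\le CL^2.$$

So with probability at least $c/L$, all of the following hold: $J\le K$, $W_J\ge h$, $\sup|E_k|\le1$, and the run is not stopped by the second or third cause.

On this event, $\log|m_k/m_0|\in[-C_3,h+C_3]$ up to the earlier of stopping and the end of cycle $J$. The constant $C_3$ depends only on $\sup|\chi|$, $bR$ and the bound on the increments of $W$. Choosing $C_2>C_3$ therefore excludes the first cause through cycle $J$. That cycle ends with $|m|\asymp\mu$ and $|w|\le\bar w$. Finally, $J'=J$ with conditional probability $1/K$. ∎

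### C.6 Proof of Proposition B.5

Consider a tied step with $\alpha\le d^{-3/4}$, $u\ge1$ and $|m|\le\eta$. Then $\nu=\alpha^2dw^2\le Cd^{-1/2}$. By Lemma A.3, the probability of a jump in $d^2$ such steps is $o(1)$.

For $q\ge1$, let $V=\exp(-qZ+\gamma w^2)$ with $\gamma=\Gamma\alpha d$, and set $V=0$ after a jump. Off jumps $V_+/V=e^Y$, where

$$Y=-q(\Lambda+b\alpha g)+\gamma\,\Delta(w^2).$$

Lemmas A.1 and A.3 give

$$\mathbb E(\Lambda+b\alpha g)\ge b\alpha F(m)-C\nu,\qquad\mathbb E\Delta(w^2)\le\beta(-\lambda w^2+Cm^4+C\beta),$$

$$\mathbb EY^2\le C\big(\nu+\alpha^2+\gamma^2\beta^2(w^2+\beta^2)\big).$$

Since $\gamma\beta=o(1)$, the variable $Y$ is bounded independently of $\Gamma$, and $e^Y\le1+Y+CY^2$. For a large constant $\Gamma$, the term $-\lambda\gamma\beta w^2=-\lambda\Gamma r\nu$ absorbs all other multiples of $w^2$. Hence

$$\mathbb EV_+\le V\Big(1-\alpha\big[cm^2-C(\alpha+\alpha^2d+\alpha dm^4)\big]\Big).\tag{11}$$

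*Item 1.* Take $q=1$. Here $\gamma=o(1)$, so $V\asymp1/|m|$ until a jump. Stop when $|m|$ leaves $[\mu'/L,\eta)$. Before that, the factor in (11) is at most $1-c\alpha\mu'^2/L^2$.

Optional stopping bounds the probability of a lower exit without a jump by $C/L$. The probability of neither exiting nor jumping in the allotted time is at most $Ce^{-cL^2}/\mu'$. This proves item 1.

*Item 2.* Write $\mu_2=d^{-1/8}$ and $\mu=d^{-1/4}L^{-4}$. Let $n$ be the number of steps, and take $q$ even and large in terms of $\delta$.

We first bound $|m|$ from above. Apply Lemma A.2 with $\rho=-1$ on the window $[U\mu_2,U^2\mu_2)$. Since $\beta H|w|=rH\sqrt{\nu/d}$ can be absorbed into $c\nu+C/d$, the right side is at most

$$1-\beta F(m)+C/d\le1-cU/d+C/d\le1.$$

Lemma A.4 with $A_k=0$ shows that $|m_k|<U^2\mu_2\le d^{-1/10}$ throughout, with probability $1-o(1)$. By (5) and (6), also $|w_k|\le d^{-1/8}$ throughout, with probability $1-o(1)$.

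Stop if either of these bounds fails or if $|m|<\mu/L$. Up to and including that time $\gamma w^2\le1$, so $\widehat V=\mu_2^qV\asymp(\mu_2/|m|)^q$ until a jump.

For $\mu/L\le|m|\le\mu_2$, each error term in (11) is $o(m^2)$. For $|m|>\mu_2$ we have $\widehat V_+\le C$. Before stopping, therefore,

$$\mathbb E\widehat V_+\le(1-d^{-5/4}U^{-2})\widehat V+C.$$

Optional stopping bounds the probability of a lower exit without a jump by

$$C(\widehat V_0+n)\big(\mu/(L\mu_2)\big)^q=o(1).$$

Iterating the same inequality gives

$$\mathbb E[\widehat V_n;\text{ not stopped}]\le e^{-U}\widehat V_0+Cd^{5/4}U^2\le d^2.$$

By Markov's inequality, $\mathbb P(|m_n|<\mu_2/U)\le Cd^2U^{-q}+o(1)=o(1)$. ∎

## D Proof of Lemmas

### D.1 Proof of Lemma A.1

We start with item 3. The bound on $g$ and the formula for its mean are immediate. Since $F$ is not constant, neither $\phi$ nor $y$ is almost surely constant.

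Given $z$, the variable $z^\star=\langle M^\star,x\rangle$ has law $\mathcal N(mz,1-m^2)$. This law is equivalent to $\mathcal N(0,1)$ and is continuous in $m$ in total variation. So $\operatorname{Var}(y\mid z)$ is positive and continuous in $m$. By compactness, both $\mathbb E[\operatorname{Var}(y\mid z)\phi(z)^2]$ and $\mathbb E[\operatorname{Var}(y\mid z)\phi'(z)^2]$ are at least $c$ on $|m|\le\eta$. These are lower bounds for the two second moments in item 3.

For item 1, note that $|t|\le C\alpha|w|$ and

$$\tfrac14\min(1,t^2S)\le\kappa\le\min(1,t^2S).$$

The upper bound on $\|\kappa\|_p$ follows. The variable $S$ dominates the squared norm of the component of $x$ orthogonal to $M$ and $M^\star$. That squared norm is independent of $t$ and exceeds $d/2$ with probability at least $1/2$. Since $e\phi'(z)$ is bounded,

$$\mathbb E\kappa\ge c\,\mathbb E\min(1,dt^2)\ge c\nu\,\mathbb E(e\phi'(z))^2\ge c\nu.$$

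Next, $|m\omega|\le|\zeta|\min(|t|,S^{-1/2})$. The vector $x^\perp/\sqrt S$ is uniform on a sphere in dimension $d-1$, so $\|\zeta/\sqrt S\|_p\le Cd^{-1/2}$. This gives the bound on $\|\omega\|_p$.

For item 2, write $z=mz^\star+\sqrt{1-m^2}\,z'$ with $z'$ a standard Gaussian independent of $(z^\star,y)$. Differentiating under the expectation gives

$$(1-m^2)F'(m)=\mathbb E[y\phi'(z)\zeta].$$

Because $\zeta$ is centered and independent of $z$, we obtain $\mathbb E[t\zeta]=\alpha wmD(m)$. When $\nu<1$, the remainder $|\mathbb E[\kappa t\zeta]/m|$ is at most $C\nu^{3/2}/u$. ∎

### D.2 Proof of Lemma A.2

Let $P=(1-\kappa+\omega)^q\ge0$. The binomial expansion gives

$$P\le1-\kappa+q\omega+C(\kappa|\omega|+\omega^2+\omega^q).$$

By Lemma A.1, for some $c_0>0$,

$$\mathbb EP\le1-c_0\nu+q\,\mathbb E\omega+C\nu/u,\qquad\|P-1\|_2\le C\sqrt\nu.$$

The variable $Y=q\Delta\chi+\rho\Delta w$ is bounded. Since $\Delta\chi=m\chi'(m)X+O(m^2X^2)$,

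$$\mathbb EY=qm\chi'(m)\mathbb E\omega+\rho\,\mathbb E\Delta w+O(|m|\nu),\qquad\|Y\|_4\le C|m|\sqrt\nu+\theta.$$

From $e^Y\le1+Y+CY^2$ we get

$$\mathbb E[Pe^Y]\le\mathbb EP+\mathbb EY+\|P-1\|_2\|Y\|_2+C\|P\|_2\|Y\|_4^2.$$

Using (3), Young's inequality and the smallness of $|m|+1/u$,

$$\mathbb E[Pe^Y]\le1-\tfrac{c_0}2\nu+q\frac{D_0}{D(m)}\mathbb E\omega+\rho\,\mathbb E\Delta w+C\theta^2.$$

If $\nu<1$, the term containing $\mathbb E\omega$ is at most $qD_0\alpha w+C\nu/u$. Moreover $qD_0\alpha|w|=qD_0\sqrt{\nu/d}\le c_0\nu/8+C/d$.

If $\nu=1$, that term is at most $C/u$. Moreover $0\le qD_0\alpha w+C\alpha^2+c_0/8$.

Both entries of the minimum follow in each case. ∎

### D.3 Proof of Lemma A.3

Boundedness of $\Lambda$ is clear. Taylor's theorem and (3) give $|\Lambda-D_0X/D(m)|\le CX^2$ off jumps. The same bound holds on jumps, because there $|X|>1/2$. Lemma A.1 gives $\|X\|_{2p}\le C\sqrt\nu$ and $\mathbb EX=\alpha wD(m)+O(\nu)$. The moment bounds follow, and Markov's inequality bounds the probability of a jump. ∎

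### D.4 Proof of Lemma A.4

By (2), $|m_+|\le|m|+|\zeta|/\sqrt S$. The probability that $|\zeta|/\sqrt S>\mu_0$ at some step before $N$ is at most $CNU^{-q}$.

Off this event, a path that starts below $\mu_0$ and reaches $U\mu_0$ by time $N$ lies in

$$\mathcal C_{j,l}=\mathcal S_{j,l}\cap\{|m_j|\le2\mu_0,\ |m_l|\ge U\mu_0\}$$

for some $j<l\le N$. Put $A=\sum_{j\le k<l}A_k$. Successive conditioning gives $\mathbb E[\mathbf 1_{\mathcal C_{j,l}}V_le^{-A}]\le C\mu_0^q$. Since $V_l\ge c(U\mu_0)^q$ on $\mathcal C_{j,l}$, we get $\mathbb E[\mathbf 1_{\mathcal C_{j,l}}e^{-A}]\le CU^{-q}$. By Cauchy–Schwarz and (4),

$$\mathbb P(\mathcal C_{j,l})^2\le\mathbb E[\mathbf 1_{\mathcal C_{j,l}}e^{-A}]\;\mathbb E[\mathbf 1_{\mathcal S_{j,l}}e^{A}]\le CU^{-q}.$$

Summing over $j$ and $l$ completes the proof. ∎
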